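# BETTER REPLIES, SMALL ERRORS AND CONVERGENCE TO EQUILIBRIUM IN EVERY TWO PLAYER GAME

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Two pools of agents are matched at random to play a finite two player game. Each agent uses a pure strategy and assesses the opposing pool with an error of at most ε. We prove that, for every game, every ε > 0 and all sufficiently large pools, an ε-perfect belief equilibrium can be reached from any state by switches of single agents, each a weak improvement under such an assessment of current play. The reason is topological. A nonempty compact set of states that is closed under all switches losing at most a fixed positive amount has no cohomology in positive degrees, and so contains a Nash equilibrium. We deduce that, in large pools, a random better reply process in which agents search until they are satisfied converges with probability one to a 2ε-perfect belief equilibrium. Agents may know current play, or may estimate it by Bayes rule from their own matches while reviewing their choices at a declining rate. Examples show that such paths need not exist if switches must be to nearly best replies, or if the game has many players.

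## 1. Introduction.

A mixed equilibrium is often read as a description of large populations whose members use pure strategies. The reading is persuasive only if the members can arrive at the right proportions on their own. None of them cares about those proportions. Each changes strategy because another looks better, and each change disturbs the choices of the opposing population. We ask whether changes of this kind can always lead to equilibrium.

Canning (1988) proposed that they do in every two player game. His agents learn from their own matches by Bayes rule, make small errors in calculating probabilities, and choose best replies. He claimed convergence to what he called an ε-perfect belief equilibrium. The argument is not valid: it treats the distribution of beliefs as evolving under a fixed linear operator, whereas rematching makes the evolution nonlinear. His rule is a form of fictitious play, which cycles in the game of Shapley (1964). Such cycles survive small noise (Benaïm, Hofbauer and Hopkins (2009)), and Fudenberg and Takahashi (2011) give conditions under which private observation leaves the long run behaviour unchanged. We use Canning's setting and equilibrium concept, but none of his results.

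The positive results obtained since are of two kinds. The first kind keeps the requirement that switches be improvements, and restricts the game. Young (1993) and Friedman and Mezzetti (2001) assume that an improvement path leads from every profile to a pure equilibrium. Johnston, Savery, Scott and Tarbush (2023) show that this is typical of games with many players that have a pure equilibrium. Babichenko (2013, 2018) reaches approximate equilibria in large anonymous games with two actions and in large aggregative games.

The second kind covers general games but gives up improvement. In Foster and Young (2003, 2006), Hart and Mas-Colell (2006) and Germano and Lugosi (2007), a dissatisfied player draws a new hypothesis or strategy at random, however badly it fits the evidence. Yongacoglu, Arslan, Pavel and Yüksel (2024) construct such paths in all finite games, and stress the part played by steps that lower payoffs.

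There is reason to suspect that this choice is forced. Hart and Mas-Colell (2003) rule out general convergence for smooth uncoupled dynamics. The hypnodisk game of Hofbauer and Sandholm (2011), which has one population and nonlinear payoffs, keeps a whole class of payoff improving dynamics away from its only equilibrium.

We show that for two player games the choice is not forced. Call a nonempty compact set of population states a *trap* if, for some η > 0, it cannot be left by switches that lose at most η against current play. Our central result is that **every trap of every finite two player game contains a Nash equilibrium** (Theorem 6). Hence, given large pools and arbitrarily small errors of belief, every such game has improvement paths to approximate equilibrium from every state (Theorem 8). The paths need no mixing by individuals, no outdated information and no large mistakes. Canning's conclusion then follows for a suitable better reply process (Theorem 9).

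Ritzberger and Weibull (1995) study traps that are products of faces of the simplices, and Biggar and Papadimitriou (2025) study the sinks of the better reply graph in relation to the replicator dynamic. Demichelis and Ritzberger (2003) relate the Euler characteristic of an asymptotically stable component of equilibria to its index, and our last step is a fixed point argument of that type. The new step is to show that a trap cannot have a hole. It could not, for instance, be a tube around a Shapley cycle that leaves out the equilibrium.

Four restrictions should be noted. There are two players, the errors are positive, the pools are large relative to the game and to ε, and agents may adopt replies that are better without being best. Section 5 shows that the first and last cannot simply be dropped. We give no bound on the pool size or on the time to convergence.

## 2. The Model.

Player $k=1,2$ has a finite set $S_k$ of at least two pure strategies, a simplex $M_k$ of mixed strategies, and a payoff function $U_k$, extended bilinearly. We call the elements of $S_1$ rows and those of $S_2$ columns, and identify them with the vertices of the simplices. We write $\Delta(C)$ for the face spanned by a set $C$, and $[j,j']$ for a segment. Distances are taken in the norm $|m|=\sum_s|m(s)|$. In this section and in section 4 payoffs are scaled to lie in $[0,1]$. Definitions given for pool one apply symmetrically to pool two.

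Each pool has $n$ agents, and each agent holds a pure strategy. The *state* $(x,y)\in M_1\times M_2$ records the proportions holding each strategy. At each date $t=0,1,\dots$ some agents review their strategies, and then the pools are matched uniformly at random. Agents need to know only their own payoffs.

### (i) Beliefs.

An agent of pool one has a belief $b\in M_2$. We treat two cases.

*Public information.* The belief is the current distribution $y$. Each agent reviews at each date with a fixed probability in $(0,1)$.

*Private information.* Each agent has an arbitrary Dirichlet prior, with parameter vector $\alpha>0$, and observes only the opponents he meets. His belief at date $t$ is the posterior mean $(\alpha+c_t)/(|\alpha|+t)$, where $c_t$ counts his observations. He reviews at date $t$ with probability $1/(t+2)$.

Review dates are independent across agents and dates, and independent of the matchings.

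Fix $0<\varepsilon\le1$. When an agent compares strategies he uses an erroneous *assignment* $m\in M_2$, drawn afresh from a density that depends on $b$. We assume that the density is zero for $|m-b|>\varepsilon$, and is at least some constant $g>0$ for $|m-b|\le\varepsilon/2$.

Let $\Gamma(i)\subseteq M_2$ be the convex polytope of assignments to which row $i$ is a best reply. Let $R_1$ be the set of rows for which $\Gamma(i)$ has positive measure. These are the semi-robust strategies of Balkenborg, Hofbauer and Kuzmics (2013).

**Definition** (Canning). A state is an *ε-perfect belief equilibrium* if every strategy in use is a best reply to a set of assignments that has positive measure and lies at distance less than ε from the distribution in the opposing pool.

The first lemma converts errors of belief into a tolerance on payoffs.

**Lemma 1.** *(a) Every assignment has a best reply in $R_1$, and almost every assignment has no best reply outside $R_1$.*

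*(b) There are $\eta,v>0$, depending only on the game and ε, with the following property. For each $i\in R_1$ and $y\in M_2$ there is a set $G\subseteq M_2$ of measure at least $v$, lying within $\varepsilon/4$ of $y$, on which $i$ is at least as good as every row $i'$ with $U_1(i',y)\le U_1(i,y)+\eta$.*

**proof.** The sets $\Gamma(i)$ are closed and cover $M_2$. Those with $i\notin R_1$ are null and nowhere dense. This gives (a).

Call two rows equivalent if they give player one the same payoff against every column. For $i\in R_1$ choose $m^i\in\Gamma(i)$ at which $i$ ties with no inequivalent row. There is $\kappa\in(0,1]$ such that each $i\in R_1$ beats every inequivalent row by at least $\kappa$ at $m^i$. Put $\theta=\varepsilon/12$ and $\eta=\theta\kappa/2$. Let $G$ consist of the points of $M_2$ within $\theta\kappa/4$ of $(1-\theta)y+\theta m^i$. It lies within $3\theta$ of $y$, and its measure is bounded below uniformly. On $G$ the advantage of $i$ over an inequivalent $i'$ as in the statement is at least $\theta\kappa-\eta-\theta\kappa/4>0$.

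Q.E.D.

### (ii) Strategy Choices.

An agent is either *searching* or *settled*, a device taken from Foster and Young (2003) and Young (2009). Initially all agents are searching and hold arbitrary strategies. Each has a tolerance $\delta$, drawn once, independently and uniformly from $[\varepsilon,2\varepsilon]$. A review proceeds as follows.

A settled agent holding $i$ does nothing if his belief is within $\delta$ of $\Gamma(i)$. Otherwise he becomes searching.

A searching agent calculates an assignment $m$ and draws an alternative strategy uniformly from $S_1$. He adopts it if it is at least as good as his present strategy against $m$. If the strategy he then holds is a best reply to $m$, he settles with probability one half.

Thus no agent ever adopts a strategy that he assesses as worse than the one he holds.

## 3. Traps.

In this section states range over all of $M_1\times M_2$, payoffs are arbitrary real numbers, and a player may have just one strategy.

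An *η-move* from $(x,y)$ transfers any part of the weight that $x$ puts on a row $i$ to a row $i'$ with $U_1(i',y)\ge U_1(i,y)-\eta$, or does the same for the columns.

**Definition.** A nonempty compact set $K\subseteq M_1\times M_2$ is a *trap* if, for some $\eta>0$, every η-move from a point of $K$ ends in $K$.

For a trap $K$ put

$$K_i=\{y:(i,y)\in K\},\qquad K^j=\{x:(x,j)\in K\}.$$

The following properties, and their counterparts for columns, are immediate.

(P1) If $y\in K_i$ and $U_1(i',y)\ge U_1(i,y)-\eta$, then $y\in K_{i'}$.

(P2) $K_i$ is closed under transfers of weight to columns that are better against $i$. If nonempty, it is star-shaped about any best reply to $i$.

(P3) If $y\in K_i\cap K_{i'}$, then $(x,y)\in K$ for every $x\in[i,i']$. (Start from the worse of the two rows.)

(P4) The intersection of $K$ with the state space of a subgame $I\times J$ is empty or is a trap of that subgame.

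We write $H^q$ for Čech cohomology with rational coefficients. For compact metric spaces it is homotopy invariant and satisfies the Mayer-Vietoris sequence for two closed sets. It is also continuous: a class that vanishes on a closed subset vanishes on a neighbourhood of that subset (Spanier (1966), chapter 6).

We need one form of the nerve theorem. The *nerve* of a family of sets has a simplex for each subfamily with a common point.

(N) *If finitely many contractible compact sets have pairwise intersections that are connected or empty, then $H^1$ of their union is isomorphic to $H^1$ of their nerve.*

This follows from the spectral sequence of a finite closed cover (Godement (1958), II.5.2). The term $E^{0,1}$ vanishes. The row $E_1^{p,0}$ agrees with the cochain complex of the nerve for $p=0,1$ and contains it for $p=2$, so $E_2^{1,0}$ is $H^1$ of the nerve.

For $0<\gamma\le\eta$, let $\tau_1(y)\in M_1$ give row $i$ a weight proportional to

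$$\max\{0,\ \gamma+U_1(i,y)-\max_{i'}U_1(i',y)\},$$

and define $\tau_2(x)$ likewise. These maps are continuous and use only strategies within $\gamma$ of the best.

**Lemma 2.** *A trap $K$ is homotopy equivalent to $\bigcup_iK_i$.*

**proof.** All the weight in $x$ may be moved to a best reply, so the union is the projection of $K$ on $M_2$. For $(x,y)\in K$ the segment from $(x,y)$ to $(\tau_1(y),y)$ lies in $K$. So $K$ deformation retracts onto the graph of $\tau_1$ over this projection.

Q.E.D.

Call the game *strict* if no player is indifferent between two pure strategies against a pure strategy. In a strict game let $\beta(i)$ be the best reply to row $i$.

Fix two rows $i\ne i'$. A nonempty set of columns is *common* if each of its members is better than each nonmember, both against $i$ and against $i'$. The common sets are nested and $S_2$ is one of them. Let $C$ be the smallest. It contains $\beta(i)$ and $\beta(i')$. Put

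$$d(y)=U_1(i,y)-U_1(i',y),\qquad T=\{y\in\Delta(C):d(y)=0\}.$$

The next lemma is where the errors do their work. While pool one is nearly indifferent it can go back and forth between two rows, and pool two can profit from each in turn.

**Lemma 3.** *In a strict game, if $T$ meets $K_i\cup K_{i'}$ then $T\subseteq K_i\cap K_{i'}$.*

**proof.** Take $j\in C$. Consider the columns that can be reached from $j$, including $j$ itself, by a chain of steps each of which is an improvement against $i$ or against $i'$. They form a common set contained in $C$, so they form all of $C$.

Let $y\in T\cap(K_i\cup K_{i'})$, and let $y'\in T$ satisfy $|y'-y|\max_j|d(j)|\le\eta$. We can turn $y$ into $y'$ by transferring parcels of total weight $|y'-y|/2$ between columns of $C$. Carry each parcel to its destination along a chain as above. Every intermediate point is within $|y'-y|$ of $y$, so $|d|\le\eta$ there. By (P1), such a point lies in both $K_i$ and $K_{i'}$ if it lies in either. By (P2), each step of a chain therefore keeps us in both sets. Hence $y'\in K_i\cap K_{i'}$. Since $T$ is convex, finitely many repetitions reach any of its points.

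Q.E.D.

**Lemma 4.** *In a strict game, suppose that $L=K_i\cap K_{i'}$ is nonempty. Then:*

*(a) $L$ is connected;*

*(b) $L$ meets the segment $[\beta(i),\beta(i')]$;*

*(c) if $L$ meets $[j,j']$, where $j$ is better than $j'$ against $i$ and worse against $i'$, then $K^j\cap K^{j'}\neq\emptyset$.*

**proof.** Call $\beta(i)$ an *anchor* if $d(\beta(i))<0$, and call $\beta(i')$ an anchor if $d(\beta(i'))>0$. Anchors lie in $L$ by (P2) and (P1).

Take $y\in L$. Moving the weight outside $C$ to $\beta(i)$ is an improvement against both rows, so $y$ is joined within $L$ to some $y'\in\Delta(C)$. If $d(y')\le0$, move from $y'$ straight towards $\beta(i)$. The path stays in $K_i$, and so stays in $L$ as long as $d\le0$. It reaches either $T$ or an anchor. If $d(y')\ge0$, move towards $\beta(i')$ instead. Thus every point of $L$ is joined within $L$ to $T$ or to an anchor.

Suppose that $T$ meets $L$. Then the convex set $T$ lies in $L$ by Lemma 3. The segment from a point of $T$ to any anchor lies in $L$ by the argument just given. So $L$ is connected.

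Suppose that $T$ does not meet $L$. If there were two anchors, the segment between them would lie in $K_{i'}$ by (P2) and would cross $T$, contrary to Lemma 3. So there is only one anchor, and again $L$ is connected.

For (b), an anchor will do if there is one. Otherwise $T$ meets $L$, so $T\subseteq L$. Also $d(\beta(i))>0>d(\beta(i'))$, so the segment crosses $T$.

For (c), take $y\in L\cap[j,j']$, and take $x\in[i,i']$ against which $j$ and $j'$ tie. Then $(x,y)\in K$ by (P3). All the weight of $y$ may now be moved to either column, so $x\in K^j\cap K^{j'}$.

Q.E.D.

By (P2), (N) and Lemmas 2 and 4(a), a trap of a strict game satisfies

$$H^1(K)\cong H^1(\text{nerve of the nonempty }K_i)\cong H^1(\text{nerve of the nonempty }K^j).\tag{1}$$

**Theorem 5.** *Every trap $K$ of a finite two player game has $H^q(K)=0$ for all $q\ge1$.*

**proof.** We begin with $q=1$. Take a counterexample with $|S_1|+|S_2|$ as small as possible. A small change in payoffs leaves $K$ a trap, with $\eta/2$ in place of $\eta$, so we may assume that the game is strict.

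*Step 1. Both nerves are cycles.* In the row nerve take a shortest closed edge path that is not null-homologous. It has no repeated vertex and no chord, since otherwise it would be the sum of two shorter closed paths. Let $I$ be its set of vertices. The path is not null-homologous in the nerve of $\{K_i:i\in I\}$, which is the row nerve of the trap in the subgame $I\times S_2$. By (1) and minimality, $I=S_1$.

So the row nerve is a single cycle through all the rows, of length at least three, with no filled triangle. The same holds for the columns. In particular,

$$\text{no point lies in three of the }K_i,\text{ or in three of the }K^j.\tag{2}$$

Call two rows, or two columns, *adjacent* if they are neighbours in their cycle.

*Step 2. β is a bijection.* Let $J=\beta(S_1)$. The sets $K_i\cap\Delta(J)$ are nonempty by (P2). By Lemma 4(b) and (2) they have the same nerve as the $K_i$. So the trap in the subgame $S_1\times J$ is a counterexample, and $J=S_2$. Symmetrically, every row is the best reply to some column. Hence $|S_1|=|S_2|=r$, say, and $\beta$ is a bijection.

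Label the rows in cyclic order by the integers modulo $r$, and label the columns so that $\beta(i)=i$. Write $e_j$ for column $j$ as a point of $M_2$. By Lemma 4(b) and (c), columns $i$ and $i+1$ are adjacent. So the column cycle has the same order as the row cycle.

*Step 3. A set of ties lies in the trap.* Reversing the labels if necessary, assume that column $-1$ is better than column $1$ against row $0$. Take $C$, $d$ and $T$ for the rows $i=0$ and $i'=1$. The set $C$ contains column $1$ and every column better than it against row $0$. Hence it contains columns $-1$, $0$ and $1$.

We have $e_1\notin K_0$. Otherwise (P2) would put $e_{-1}$ and $e_0$ in $K_0$ as well, and row $0$ would lie in three of the $K^j$. Since $e_1\in K_1$, (P1) gives

$$d(e_1)<0.$$

By Lemma 4(b) choose $y^-\in K_0\cap K_{-1}$ on the segment $[e_0,e_{-1}]$. By (2) it is not in $K_1$, so (P1) gives

$$d(y^-)>0.$$

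The sets $K_0\cap\Delta(C)$ and $K_1\cap\Delta(C)$ are star-shaped, and they meet by Lemma 4(b). Their union is connected and contains $e_1$ and $y^-$, so $d$ vanishes somewhere on it. By Lemma 3,

$$T\subseteq K_0\cap K_1.$$

By (2) it follows that $T$ does not meet $K_{-1}$.

*Step 4. Contradiction.* The segment $[y^-,e_{-1}]$ lies in $K_{-1}\cap\Delta(C)$, so $d$ does not vanish on it. Hence $d(e_{-1})>0$, and $T$ meets $[e_{-1},e_1]$.

Column $-1$ is better than column $1$ against row $0$, and worse against row $1$. By Lemma 4(c) these two columns are adjacent. Therefore $r=3$, and rows $-1$ and $1$ are adjacent too.

By Lemma 4(b) there is $y'\in K_1\cap K_{-1}$ on $[e_{-1},e_1]$. The segment $[y',e_{-1}]$ lies in $K_{-1}\cap\Delta(C)$, so $d$ does not vanish on it, and $d(y')>0$. Then $y'\in K_0$ by (P1), contradicting (2). This proves the case $q=1$.

*Step 5. Higher degrees.* We use induction on $|S_1|$, for arbitrary games. If there is one row, $K$ is contractible by (P2). Otherwise fix a row $i_0$. For a closed interval $A\subseteq[0,1]$ let $K(A)$ be the part of $K$ where $x(i_0)\in A$, and write $K(s)$ when $A=\{s\}$.

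For $s<1$ write $x=s\,i_0+(1-s)\xi$. In the coordinates $(\xi,y)$ the set $K(s)$ is empty or a trap of the game that has rows $S_1\setminus\{i_0\}$, the same row payoffs, and column payoffs

$$sU_2(i_0,j)+(1-s)U_2(i,j).$$

The set $K(1)$ is empty or contractible. So $H^p(K(s))=0$ for all $s$ and all $p\ge1$.

Let $c\in H^q(K)$ with $q\ge2$. By continuity and compactness there are $0=s_0<\dots<s_l=1$ such that $c$ vanishes on each $K([s_k,s_{k+1}])$. The Mayer-Vietoris sequence

$$H^{q-1}(K(s_k))\to H^q(K([0,s_{k+1}]))\to H^q(K([0,s_k]))\oplus H^q(K([s_k,s_{k+1}]))$$

has first term zero. By induction on $k$, the class $c$ vanishes on every $K([0,s_k])$, and hence on $K$.

Q.E.D.

**Theorem 6.** *Every connected component of a trap of a finite two player game contains a Nash equilibrium.*

**proof.** A move runs along a segment in the trap, so each component is itself a trap. Assume then that $K$ is connected. By Theorem 5 it has the cohomology of a point.

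Let $P$ be the union of those faces of $M_1$ that are contained in the projection of $K$. It is a finite simplicial complex. If $x\in P$ then $(x,\tau_2(x))\in K$. If $(x,y)\in K$ then all of $x$ may be moved to any distribution on the support of $\tau_1(y)$, so $\tau_1(y)\in P$. Hence $P$ is nonempty, and $\tau_1\tau_2$ is a continuous map of $P$ into itself that factors through $K$.

This map is zero on cohomology in positive degrees. Its image lies in one component of $P$, so its trace in degree zero is one. Its Lefschetz number is thus one, and by the Lefschetz fixed point theorem it has a fixed point $x$.

The state $(x,\tau_2(x))$ lies in $K$ and uses only strategies within $\gamma$ of the best. Let $\gamma\to0$ and take a limit point in the compact set $K$.

Q.E.D.

## 4. Convergence to Equilibrium.

We return to pools of $n$ agents. Settled agents do not switch, so we must allow an arbitrary part of each pool to be held fixed.

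An *η-switch* is a change by one agent of pool $k$ to a strategy in $R_k$ that loses at most $\eta$ against the current distribution in the opposing pool.

**Lemma 7.** *For every game and $\eta>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Take any allocation of strategies and any set of agents, called active. There is a finite sequence of η-switches by active agents after which each active agent of pool $k$ holds a strategy in $R_k$ that is within $\eta$ of the best.*

**proof.** Suppose there are counterexamples with $n\to\infty$. By Lemma 1(a) we may first move every active agent to a best reply in $R_k$. Write the state as $(p_n+u,\ q_n+w)$, where $p_n,q_n$ are the contributions of the inactive agents, and $u,w$ have total weights $\lambda_n,\mu_n$. Let $D_n$ be the set of pairs $(u,w)$ that can now be reached by η-switches. Along a subsequence $(p_n,q_n,\lambda_n,\mu_n)\to(p,q,\lambda,\mu)$, and $D_n$ converges in the Hausdorff metric to a nonempty compact set $D$.

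Suppose $\lambda=0$. Let the active agents of pool two switch to a best reply in $R_2$, and then those of pool one to a best reply in $R_1$. The second round changes the state by $o(1)$, so the conclusion holds for large $n$. The case $\mu=0$ is symmetric.

Suppose $\lambda,\mu>0$. Dividing $u$ by $\lambda$ and $w$ by $\mu$ makes $D$ a set of states of the game on $R_1\times R_2$ with payoffs

$$U_1(i,\ q+\mu j),\qquad U_2(p+\lambda i,\ j).$$

This set is a trap. To see this, consider an $\eta/2$-move from a point of $D$, and approximate that point by points of $D_n$. For large $n$ the corresponding change of strategy is an η-switch. It remains one while any number of agents of the same pool make it, since the opposing pool is unchanged. So the end of the move is a limit of points of $D_n$.

By Theorem 6, $D$ contains a point $(u^*,w^*)$ corresponding to a Nash equilibrium of this game. The strategies in the support of $u^*$ are best replies to $q+w^*$ within $R_1$, and hence within $S_1$ by Lemma 1(a). The same holds for $w^*$.

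Take points of $D_n$ converging to $(u^*,w^*)$. The active agents holding strategies outside these supports form a vanishing share. Move them one at a time into the supports. The state stays within $o(1)$ of $(p+u^*,q+w^*)$. For large $n$, therefore, the strategies in the supports remain within $\eta$ of the best. So the changes are η-switches and the conclusion holds. In every case we have a contradiction.

Q.E.D.

From now on $\eta$ is given by Lemma 1, applied to both pools, and $n_0$ by Lemma 7.

**Theorem 8.** *For every finite two player game, every $\varepsilon\in(0,1]$ and every $n\ge n_0$, a finite sequence of switches by single agents leads from any allocation of strategies to an ε-perfect belief equilibrium. Each switch is a weak improvement against a set of assignments that has positive measure and lies within $\varepsilon/4$ of the current distribution in the opposing pool.*

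**proof.** Apply Lemma 7 with every agent active. Apply Lemma 1(b) to each strategy adopted, and to each strategy held at the end.

Q.E.D.

**Theorem 9.** *Take any finite two player game, any $\varepsilon\in(0,1]$ and any $n\ge n_0$. Let agents follow the rules of section 2, under either public or private information, from any initial strategies and priors. With probability one there is a date after which all agents are settled and none changes strategy. The final state is a 2ε-perfect belief equilibrium, and every agent's belief converges to the final distribution in the opposing pool.*

**proof.** Condition on the tolerances. There are finitely many possible distributions $z$ in a pool. So almost surely there is $\sigma\in(0,\varepsilon/4]$ such that every distance from such a $z$ to a nonempty set $\Gamma(s)$ of the opposing player differs from every tolerance by more than $\sigma$.

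Call a belief *accurate* if it is within $\sigma$ of the current distribution. A settled agent with an accurate belief acts at a review as he would if he knew that distribution.

A *configuration* lists each agent's strategy and whether he is settled. It is *at rest* if all agents are settled and each would remain so at a review with an accurate belief.

*A route to rest.* From any configuration, apply Lemma 7 with the searching agents active. Let each agent who switches remain searching. If some settled agent would now start to search, let him review, and repeat with the larger active set. This happens at most $2n$ times.

When there is no such agent, let each searching agent in turn draw his own strategy as the alternative, calculate an assignment to which it is a best reply, and settle. By Lemma 1(b) such assignments exist within $\varepsilon/4$ of the true distribution, so the resulting configuration is at rest. There are finitely many configurations, so we may fix a route from each, with at most $\ell$ reviews.

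Suppose the designated agent reviews alone and has an accurate belief. The set $G$ of Lemma 1 then lies within $\varepsilon/2$ of his belief. So the review has the prescribed outcome with probability at least

$$\pi=\frac{gv}{2\max_k|S_k|}>0.$$

*Public information.* At any date the designated agent reviews alone with a fixed positive probability. Beliefs are exact, and a configuration at rest is never left. So, given any history, the probability of coming to rest for ever is bounded away from zero.

*Private information.* Fix an integer $W\ge8/\sigma$, and let $t$ exceed every $|\alpha|$. Suppose the configuration is unchanged from date $t$ to date $t'\ge Wt$. An agent's observations over these dates are independent draws from the opposing distribution $z$. If $\hat z$ is their frequency, his belief at $t'$ satisfies

$$|b-z|\le 4t/t'+|\hat z-z|\le\sigma/2+|\hat z-z|.$$

By the strong law of large numbers there is $t_0$ with the following property. If $t\ge t_0$ and the configuration is held fixed from $t$ onwards, then with probability at least one half all beliefs are accurate at all dates from $Wt$ onwards. This event depends only on the matchings.

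An agent has no review in $[t,t')$ with probability $(t+1)/(t'+1)\ge t/t'$. Consider the event that $[t,2Wt)$ contains exactly one review, made by the designated agent at a date not before $Wt$. Its probability is at least

$$(2W)^{-2n}\sum_{t'=Wt}^{2Wt-1}\frac1{t'+1}\ \ge\ \tfrac12(2W)^{-2n}.$$

Hence the next step of the route is completed in $[t,2Wt)$ with probability at least $\tfrac14\pi(2W)^{-2n}$, whatever the history before $t$.

Once at rest at a date $t\ge t_0$, there is no review in $[t,Wt)$ with probability at least $W^{-2n}$. With conditional probability at least one half, beliefs are then accurate for ever and nothing changes. So again, given any history up to a date $t\ge t_0$, the probability of coming to rest for ever is bounded away from zero, uniformly in $t$.

*The limit.* In both cases, Lévy's zero-one law shows that the process comes to rest for ever with probability one. Convergence of private beliefs then follows from the strong law.

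By Lemma 1(a), a settled agent of pool $k$ almost surely holds a strategy $s\in R_k$. At rest the opposing distribution is at distance less than $2\varepsilon$ from $\Gamma(s)$. This convex set has positive measure, so it meets the open ball of radius $2\varepsilon$ about that distribution in a set of positive measure.

Q.E.D.

## 5. Characterization of the Equilibrium and Limits of the Result.

A *perfect belief equilibrium* is a limit of ε-perfect belief equilibria as ε goes to zero. Such a limit is a Nash equilibrium that uses only strategies in $R_1$ and $R_2$. Indeed, a row $i$ used in the limit $(x,y)$ is used along the tail of the sequence, so $i\in R_1$ and $y$ lies in the closed set $\Gamma(i)$. By compactness, as Canning observed, every ε-perfect belief equilibrium is close to a perfect belief equilibrium when ε is small. The final state in Theorem 9 can therefore be brought as close to this set as we wish, by taking ε small and then $n$ large.

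Theorem 5 fails without errors. Let both players receive $x\cdot y$ in a $3\times3$ game. The set $\{x\cdot y\ge0.4\}$ cannot be left by moves that lose nothing. It projects with convex fibres onto the annulus $\{\max_jy(j)\ge0.4\}$, so by the Vietoris-Begle theorem its $H^1$ is not zero.

We now show that better replies cannot be replaced by best replies in Theorem 6, even when errors are allowed.

**Theorem 10.** *There is a $6\times6$ game with a nonempty compact set of states that contains no Nash equilibrium, and that cannot be left by transfers of weight, one pool at a time, to strategies within $0.1$ of the best.*

**proof.** Take indices modulo 3. The rows are $a_r,c_r$ and the columns are $\bar a_r,\bar c_r$. Write

$$p_r=x(a_r),\quad q_r=x(c_r),\quad X_r=p_r+q_r,\quad Y_r=y(\bar a_r)+y(\bar c_r).$$

The payoffs are

$$U_1(a_r,y)=Y_r,\qquad U_1(c_r,y)=2Y_r-20Y_{r-1},$$

$$U_2(x,\bar a_r)=X_r,\qquad U_2(x,\bar c_r)=2-20(1-q_{r-1}-p_r).$$

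Let $Q_r$ be the set of states at which $X_{r-1}\le0.1$, $Y_{r-1}\le0.1$, and either $q_{r+1}\le3/4$ or $Y_r\le0.1$. Let $Q=Q_0\cup Q_1\cup Q_2$. It is compact and contains $(a_0,\bar a_0)$.

Call a strategy *good* if it is within $0.1$ of the best. On $Q$ each player can obtain $0.45$, so a good strategy earns at least $0.35$. In particular, $c_r$ is good only if $Y_{r-1}<0.1$, and $\bar c_r$ is good only if $q_{r-1}+p_r>0.9$.

Suppose $\bar c_{r-1}$ is good at a point of $Q_r$. Then $q_{r+1}+p_{r-1}>0.9$, so $q_{r+1}>0.8$ and $X_r<0.1$, and hence $Y_r\le0.1$. The point thus lies in $Q_{r+1}$, and $\bar c_r$ is not good there. So for any point of $Q$ we may choose $r$ such that the point lies in $Q_r$ and $\bar c_{r-1}$ is not good. The strategies $a_{r-1}$, $c_{r-1}$ and $\bar a_{r-1}$ earn at most $0.2$. Hence no strategy of index $r-1$ is good.

A transfer to a good strategy therefore raises neither $X_{r-1}$ nor $Y_{r-1}$. It can raise $q_{r+1}$ only if $Y_r<0.1$. If $q_{r+1}>3/4$, neither $\bar a_r$ nor $\bar c_r$ is good, so it cannot raise $Y_r$. Thus the state stays in $Q_r$.

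Suppose the point is a Nash equilibrium. Then $X_{r-1}=Y_{r-1}=0$. Row $c_r$ earns twice as much as $a_r$, so $p_r=0$, and $\bar c_r$ is not a best reply.

If $Y_r>0$, then $\bar a_r$ is a best reply, which requires $q_r>0$. It also requires that the payoff $2-20q_{r+1}$ of $\bar c_{r+1}$ be at most one, so $q_{r+1}>0$. Thus both $c_r$ and $c_{r+1}$ are best replies. The second gives $Y_r<0.1$, and then the first earns less than $0.2$, which is impossible.

Hence $Y_{r+1}=1$, and the only best reply is $c_{r+1}$. But against $c_{r+1}$ the column $\bar c_{r-1}$ is a best reply, contrary to the choice of $r$.

Q.E.D.

Moves and traps are defined in the same way for $N$ players, with one pool for each. The next example adapts the idea of the hypnodisk game.

**Theorem 11.** *For all sufficiently large $N$ there is an $N$ player game, with three strategies for each player, in which some trap contains no Nash equilibrium.*

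**proof.** For $z$ in the simplex on the integers modulo 3, put

$$F_k(z)=z_k+2\phi(z)(z_{k-1}-z_{k+1}).$$

Here $\phi$ is continuous, equals one on the boundary, and vanishes when $\min_kz_k\ge0.1$. A player choosing $k$ receives $F_k$ evaluated at the empirical distribution of the other players' choices. At a mixed profile with average $z$, the expected payoff to $k$ is $F_k(z)+o(1)$, uniformly as $N\to\infty$.

Let $K$ be the set of profiles whose average has $\max_k z_k\ge0.55$ or $\min_k z_k\le0.15$. A move changes the average by $O(1/N)$. A move leaving $K$ must therefore start where $\phi=0$, and must do one of two things. It may take weight from a strategy with share $0.55+o(1)$ to one with share at most $0.3+o(1)$. Or it may take weight to a strategy with share $0.15+o(1)$ from one with share at least $0.3-o(1)$. Either loses more than $0.1$ for large $N$, so $K$ is a trap.

Any limit $z$ of averages of Nash equilibria, as $N\to\infty$, is supported on maximizers of $F_k(z)$. If $z$ is on the boundary, choose $k$ with $z_{k-1}=0<z_k$. Then $F_{k+1}(z)>F_k(z)$, which is impossible. So $z$ is interior and the three payoffs are equal. With $z^0$ the centre of the simplex, it follows that

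$$0=(z-z^0)\cdot F(z)=\sum_k(z_k-\tfrac13)^2.$$

Thus $z=z^0$, and for large $N$ no equilibrium lies in $K$.

Q.E.D.

## 6. Conclusion.

In a finite two player game played by large enough pools, a cycle may attract a particular adjustment process, but it cannot confine all better replies once beliefs are subject to small errors. Some sequence of individual improvements always leads to an approximate equilibrium. Agents who try alternatives at random and stop when satisfied will eventually follow one, even if each sees only his own opponents. This gives the conclusion Canning sought, for finite pools and for a better reply rule in place of his best reply rule.

The argument does not say how long the search takes or which equilibrium it finds. Nor does it decide whether Theorem 6 holds for three players, or when errors are absent altogether.
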